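# Memoryless Nearest Neighbor Rendezvous over Two-Way Links: Exact on Connected Graphs, Approximate below the Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract* - A memoryless rendezvous protocol is constructed for agents that can select only their k+1 nearest neighbors within a range R. Each agent initiates at most two two-way links. Suppose the initial k-nearest-neighbor graph is connected, has edges shorter than R, and has no tie between ranks k and k+1. The graph then never changes, and the agents converge exponentially to their centroid, in any dimension and for any group size. A variant gathers agents to any prescribed accuracy. For a Poisson deployment of mean size n in a square, with high probability, a constant number of neighbors gathers all but O(√n ln n) agents. About 0.28 ln n neighbors gather all of them, although the initial network is then disconnected. A second variant needs no messages. It works from almost every connected deployment, given bounds on the group size and density contrast and a correspondingly larger number of observed neighbors. For uniform random deployments this number is O(ln N). On connected deployments the guidance also drives the mutual distances of double integrators and unicycles to zero, without exchange of velocities.

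Rendezvous control, nearest neighbor graphs, connectivity maintenance, random deployments

List of Symbols:

- $N, M$: number of agents and dimension of the space
- $X_i$: position of agent i
- $H$: the vector $(X_1,\dots,X_N)$
- $Xc$: centroid of the agents
- $Y$: the vector $(X_1-Xc,\dots,X_N-Xc)$
- $d_{i,j}$: distance between agents i and j
- $r_j(i)$: distance from agent i to its j'th nearest neighbor, with coincident agents counted separately
- $R$: range limit, $0<R\le\infty$
- $S_i$: the set of the k nearest neighbors of agent i
- $G_k$: the undirected graph joining each agent i to the members of $S_i$
- $\mu$: the number $\lambda_2/k$, where $\lambda_2$ is the second smallest Laplacian eigenvalue of $G_k$
- $Uc_i$: guidance signal of agent i
- $Tc$: convergence time

# I. Introduction

Rendezvous is well understood when an agent sees everything within a fixed radius. If the initial visibility graph is connected, memoryless protocols keep it connected and gather the group [2,3]. A second model, observed in bird flocks [5] and natural for radios of limited capacity, restricts an agent to a fixed *number* of nearest neighbors. In this model, approaching one another can destroy the network. A link is lost whenever a third agent comes closer, even if the link itself is shrinking. A subgroup that gathers early fills its own neighbor lists and stops seeing the others.

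Masoud [1] identified the practical consequence: an operator cannot tell beforehand how many neighbors will produce a rendezvous. In his example, plain averaging needed ten neighbors for fifty agents. His remedy is to pursue the nearest agent outside a small priority zone. Finding that agent may require looking past arbitrarily many closer ones, and it may be far away. In one run reported in [1], the required range grows from 4 to 15.6 in a 30×30 region.

Other work on this model mostly analyzes averaging rules. Nearest neighbor averaging need not preserve the centroid or converge to a clustered state [6]. Unconditional agreement is known when each agent listens to about half of the group, for asynchronous averaging [7] and for flocking [8]. With fewer neighbors, velocity agreement has been proved under restrictions on the speeds or their spread [9,10]. These restrictions keep relative positions from changing much, whereas rendezvous must shrink every distance to zero. For static random networks of n nodes in a square, connectivity requires order ln n neighbors [11]. The threshold has a sharp constant [13], which lies between 0.3043 [12] and 0.4125 [14].

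This paper proves a counterpart of the theorem of [2] for the nearest neighbor model. No earlier such counterpart is known to the present author. The results are as follows.

1. With two-way links, k+1 neighbors guarantee exact rendezvous whenever $G_k$ is initially connected, within range, and unambiguous. The graph and the range limit are maintained, and the protocol does not depend on N (proposition-2).
2. For rendezvous to a prescribed accuracy in the plane, it is enough that one component of $G_k$ surround the others (proposition-5). With high probability, a constant number of neighbors then gathers almost all of a Poisson deployment in a square. Fewer neighbors than connectivity requires gather all of it (proposition-9).
3. Messages can be replaced by observation, for almost every connected deployment, if bounds on N and on the density contrast are known (proposition-6). For uniform random deployments, observing O(ln N) neighbors is enough (proposition-10).
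4. On connected deployments, the guidance can be used by double integrators and unicycles with any positive gains (propositions 7 and 8).

Several ingredients are borrowed. The idea of ignoring the agents inside a zone is from [1]. Barrier potentials for links of bounded length are from [4]. The monotone Rayleigh quotient is a classical device [15]. Storing information in the positions of memoryless robots is a known idea; see [16]. The new ingredient is a barrier on the *order* of the neighbors that is homogeneous in the positions. It protects the graph at every scale, and its homogeneity rules out equilibria other than rendezvous.

# II. The rendezvous protocol

Fix $k\ge1$ and let $N\ge k+2$. Agents are points, time is continuous, and measurements are exact. A deployment is called *regular* if

$$r_k(i)<\min\{r_{k+1}(i),R\}\qquad i=1,\dots,N. \tag{1}$$

Apart from the range requirement, this excludes only a set of measure zero. It makes $S_i$ and $G_k$ unambiguous.

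The zone of fixed radius in [1] is replaced by the zone $S_i$ of fixed population. Agent i interacts with the last agent inside this zone and the first agent outside it. It computes

$$A_i=r_k(i)^2,\qquad B_i=\min\{r_{k+1}(i),R\}^2,\qquad q_i=\frac{A_i}{B_i-A_i}, \tag{2}$$

and assigns the weights

$$w_{i,j}=\begin{cases}(1+q_i)^2 & j\text{ is the k'th neighbor of } i\\ -q_i^2 & j\text{ is the (k+1)'th neighbor of } i \text{ and } d_{i,j}<R\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

Links are two-way, as in [11-14]. Agent i sends each nonzero weight to the agent concerned, which measures the relative position of the sender. The protocol is

$$\dot X_i=Uc_i=\sum_j (w_{i,j}+w_{j,i})(X_j-X_i). \tag{4}$$

It uses no memory, clock, labels, common frame, or knowledge of N. At most 2N links are selected at any instant, whatever the value of k.

The right side of (4) is discontinuous where several agents compete for the same rank, and the selection may chatter there. All solutions in this paper are understood in the sense of Filippov [17], so the way ties are broken is immaterial.

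# III. Protocol Analysis

Some standard facts are needed. Let W be the maximum of finitely many smooth functions $W_\alpha$ on an open set. Call $W_\alpha$ *active* at H if $W_\alpha(H)=W(H)$, and let $\partial W(H)$ be the convex hull of the active gradients. A field equal to $-\nabla W$ almost everywhere has Filippov regularization $-\partial W$ [18,19].

Solutions of $\dot H\in-\partial W(H)$ exist locally. They are unique forward in time by Gronwall's inequality, because $W+C|H|^2$ is locally convex for large C. Along any absolutely continuous curve, for almost every t,

$$\frac{d}{dt}W(H)=\xi\cdot\dot H\qquad\text{for every }\xi\in\partial W(H). \tag{5}$$

Indeed, $W-W_\alpha$ has a minimum in time whenever $W_\alpha$ is active.

## III.1- Convergence

Take the sets $S_i$ from a regular initial deployment. The configurations that share them form the open set

$$\Omega=\{H:\ d_{i,j}<\min(d_{i,l},R)\ \text{ for all } i,\ j\in S_i,\ l\notin S_i\cup\{i\}\}.$$

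On $\Omega$ define

$$V(H)=\sum_i f_i,\qquad f_i=\varphi(A_i,B_i),\qquad \varphi(a,b)=\frac{ab}{2(b-a)}. \tag{6}$$

**Proposition-1:** If $G_k$ is connected, V has the following properties on $\Omega$.

(a) It is the maximum of finitely many smooth, translation-invariant functions, and $Uc=-\nabla V$ almost everywhere.

(b) $Y\cdot\xi\ge2V$ for every $\xi\in\partial V$. Among configurations whose distances are all below R, equality holds, dilations preserve $\Omega$, and V is homogeneous of degree two.

(c) $V\ge\mu|Y|^2/2$.

(d) If a sequence in $\Omega$ converges and V is bounded on it, then the limit either lies in $\Omega$ or has all agents at one point.

**Proof:** (a) For $0\le a<b$ and $q=a/(b-a)$,

$$2\varphi_a=(1+q)^2,\qquad 2\varphi_b=-q^2. \tag{7}$$

Hence $f_i$ is the largest of the smooth functions $\varphi(d_{i,j}^2,d_{i,l}^2)$ and, if $R<\infty$, $\varphi(d_{i,j}^2,R^2)$. Here $j\in S_i$ and $l\notin S_i\cup\{i\}$. A sum of maxima is a maximum of sums. Away from ties, which form a null set, (7) shows that $-\nabla V$ is the field (4).

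(d) Let $V\le c$ on the sequence, and suppose the agents do not all coincide in the limit. By continuity, the limit satisfies

$$r_k(i)=\max_{j\in S_i}d_{i,j},\qquad r_{k+1}(i)=\min_{l\notin S_i\cup\{i\}}d_{i,l},\qquad A_iB_i\le2c\,(B_i-A_i),$$

as well as $A_i\le B_i$. Thus $A_i>0$ implies $A_i<B_i$. It remains to exclude $A_i=0$.

Suppose $A_i=0$, and let P be the set of agents located at $X_i$. Then $|P|\ge k+1$, and $S_m\subset P$ for every $m\in P$. Since $G_k$ is connected and P is not the whole group, some $m\notin P$ has a neighbor $j\in S_m\cap P$. Since $|S_m|=k$, there is also an agent $l\in P\setminus S_m$. Therefore

$$r_{k+1}(m)\le d_{m,l}=d_{m,j}\le r_k(m),\qquad d_{m,j}>0.$$

This gives $A_m>0$ and $B_m\le A_m$, a contradiction. So $0<A_i<B_i$ for all i, and the limit lies in $\Omega$. Applied to a constant sequence, the argument also shows that $A_i>0$ throughout $\Omega$.

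(b) The function $\varphi(d_{i,j}^2,d_{i,l}^2)$ is homogeneous of degree two, so its derivative along Y is $2\varphi$. The derivative of $\varphi(d_{i,j}^2,R^2)$ along Y is $2\varphi R^2/(R^2-d_{i,j}^2)\ge2\varphi$. Sum over i and take convex combinations. When all distances are below R, the functions of the second kind are inactive because $A_i>0$. The remaining assertions follow.

(c) Since $\varphi(a,b)\ge a/2$,

$$2V\ge\sum_i r_k(i)^2\ge\frac1k\sum_{\{i,j\}\in G_k}d_{i,j}^2\ge\mu|Y|^2.\qquad\blacksquare$$

**Proposition-2:** Let the initial deployment be regular, with $G_k$ connected. Then (4) has a unique solution, which stays in $\Omega$ for all $t\ge0$. The centroid is constant, and

$$|Y(t)|\le e^{-\mu t}|Y(0)|. \tag{8}$$

In particular, $X_i\to Xc$ for every i. Moreover, $|\dot H|\le C|Y|$ almost everywhere, where C depends on the deployment.

**Proof:** Consider the maximal solution in $\Omega$, defined on $[0,T)$. By translation invariance, the components of every $\xi\in\partial V$ sum to zero. The centroid is therefore constant. From (5), (b) and (c),

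$$\dot V=-|\dot H|^2,\qquad \frac{d}{dt}|Y|^2\le-4V\le-2\mu|Y|^2. \tag{9}$$

This gives (8) on $[0,T)$.

Suppose that $\sqrt2|Y(t_0)|<R$ at some time $t_0$. All distances are then below R from $t_0$ on, so $2V=-Y\cdot\dot H$. By the Cauchy-Schwarz inequality, the quotient $Q=V/|Y|^2$ satisfies

$$\dot Q=\frac{4V^2-|\dot H|^2|Y|^2}{|Y|^4}\le0.$$

Since $\frac{d}{dt}|Y|^2=-4Q|Y|^2$, it follows that

$$|Y(t)|\ge e^{-2Q(t_0)(t-t_0)}|Y(t_0)|. \tag{10}$$

Assume $T<\infty$. By (9), $\int|\dot H|^2\le V(H(0))$, so H has a limit at T. By (10), the agents do not all coincide in this limit. By (d), the limit lies in $\Omega$, and the solution can be continued. This contradiction proves $T=\infty$.

By (8), a time $t_0$ as above exists. For $t\ge t_0$, the configurations $Y(t)|Y(t_0)|/|Y(t)|$ lie in $\Omega$, have fixed nonzero norm and zero centroid, and satisfy $V\le V(H(t_0))$. By (d), they lie in a compact subset of $\Omega$, on which $\partial V$ is bounded. Homogeneity gives $|\dot H|\le C|Y|$ for $t\ge t_0$. Compactness gives the same on $[0,t_0]$. $\blacksquare$

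This proof uses only properties (a)-(d).

## III.2- Communication range and convergence time

Let Tc be the time after which all distances are at most $\varepsilon$, where $0<\varepsilon<\sqrt2|Y(0)|$.

**Proposition-3:** Under the assumptions of proposition-2, $G_k$ never changes and its edges remain shorter than R. Also,

$$Tc\le\frac1\mu\ln\frac{\sqrt2|Y(0)|}{\varepsilon},\qquad \mu\ge\frac1{N^2}. \tag{11}$$

**Proof:** The first assertion is the invariance of $\Omega$. The bound on Tc follows from (8) and $d_{i,j}\le\sqrt2|Y|$.

Let h be the graph diameter of $G_k$. For a real vector z of mean zero,

$$|z|^2\le\frac N4(\max z-\min z)^2\le\frac{Nh}{4}\sum_{\{i,j\}\in G_k}(z_i-z_j)^2,$$

so $\lambda_2\ge4/(Nh)$. Take every third vertex of a shortest path of length h. Their closed neighborhoods are disjoint, and each has at least k+1 members. Hence $h<3N/(k+1)$, which gives $\mu\ge1/N^2$. $\blacksquare$

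Any R exceeding the longest initial edge may be used. The rate $\mu$ is that of linear consensus with weights 1/k on a permanently wired copy of $G_k$.

## III.3- Disconnected deployments

Some assumption on the nearest neighbor graph is unavoidable, even when all agents are within range of one another.

**Proposition-4:** Consider a memoryless, time-invariant protocol that is the same for all group sizes. Suppose each command depends only on relative positions within the agent's component of $G_L$. If some trajectory of $m\ge L+1$ agents converges to a point, then there are trajectories of 2m agents, of arbitrarily small initial diameter, that do not rendezvous.

**Proof:** Start the convergent trajectory at a time after which it stays within $\varepsilon$ of its limit. Add a copy translated by $10\varepsilon$. The L nearest neighbors of each agent always belong to its own copy. The two copies therefore form a trajectory of the larger group, and they have different limits. $\blacksquare$

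Connectivity can nevertheless be weakened. In the plane, say that a component of $G_k$ *encloses* an agent outside it if some closed walk in the component, drawn with straight edges, has nonzero winding number about that agent.

To keep the neighbor lists of small components from degenerating, fix $\delta>0$ and replace the two nonzero weights in (3) by

$$(1+q_i)^2+\frac{\delta^2}{B_i-A_i}\qquad\text{and}\qquad -q_i^2-\frac{\delta^2}{B_i-A_i}. \tag{12}$$

**Proposition-5:** Let $R<\infty$. From any regular deployment, protocol (4) with weights (12) has a unique solution, which stays in $\Omega$ for all time. The diameter of each component of $G_k$ has upper limit at most $2N\delta$. If $M=2$, the same bound holds for a component together with all the agents it initially encloses.

**Proof:** Replace $\varphi$ in (6) by

$$\varphi_\delta(a,b)=\varphi(a,b)+\frac{\delta^2}{2}\ln\frac{R^2}{b-a},$$

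and call the resulting potential $V_\delta$. The function $\varphi_\delta$ is strictly increasing in a and strictly decreasing in b. Property (a), whose proof did not use connectivity, therefore holds for $V_\delta$ and the weights (12). In particular, $\dot V_\delta=-|\dot H|^2$.

Both terms of $\varphi_\delta(A_i,B_i)$ are nonnegative. Thus $\int|\dot H|^2$ is bounded, and every $B_i-A_i$ is bounded away from zero. At any finite time H has a limit in $\Omega$, so the solution is global.

The derivative of the logarithmic term along Y is $-\delta^2$ when $b=d_{i,l}^2$, and is nonnegative when b is the constant $R^2$. The computation in proposition-1 now gives

$$Y\cdot\xi\ge\sum_iA_i-N\delta^2\qquad\text{for all }\xi\in\partial V_\delta.$$

At a given instant, divide the agents into classes connected by steps of length at most R. Let $\hat Y$ list the position of each agent relative to one chosen member of its class. Then $|\hat Y|\le N^{3/2}R$. Each active summand is translation invariant and involves only one class, so $\hat Y\cdot\xi=Y\cdot\xi$. Consequently, for almost every t,

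$$\sum_iA_i\le N\delta^2+N^{3/2}R\,|\dot H|. \tag{13}$$

Put $\eta(t)=(\int_t^{t+1}|\dot H|^2)^{1/2}$, which tends to zero. There is a time $t'\in[t,t+1]$ at which (13) holds and $|\dot H(t')|\le\eta(t)$. Also, $|H(t')-H(t)|\le\eta(t)$. Each $r_k(i)$ is Lipschitz in H and stays below R. Hence $\limsup\sum_iA_i\le N\delta^2$.

Every edge has length at most $r_k(i)$ for one of its endpoints i. A simple path therefore has length at most

$$2\sum_ir_k(i)\le2\Big(N\sum_iA_i\Big)^{1/2}.$$

This proves the bound for components.

Finally, let agent m be enclosed by a component. It can never lie on an edge $[X_i,X_j]$ of that component, where $j\in S_i$. Otherwise $d_{i,m}\le d_{i,j}$, which is impossible in $\Omega$. The winding number about $X_m$ is therefore constant, and $X_m$ remains in the convex hull of the component. $\blacksquare$

## III.4- Operation without messages

Suppose now that an agent only observes its L nearest neighbors and receives nothing from them. It can compute its neighbors' weights itself if it sees far enough. This fails when one part of the group becomes much denser than another. An additional potential prevents that by holding the ratios of the local scales close to their initial values.

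For a gain K and $l\in S_j$, put

$$s_j=\Big(\sum_{m\in S_j}d_{j,m}^{2k}\Big)^{1/(2k)},\qquad \theta_{j,l}=K\ln\frac{s_j}{s_l},\qquad g_{j,l}=\frac{s_j^2}{\cos^2\theta_{j,l}}. \tag{14}$$

Let the sensing range be 4R. Agent i then sees every agent closer than $D_i=\min\{r_L(i),4R\}$, where $r_L(i)=\infty$ if $L\ge N$. Define

$$J_i=\{j:\ d_{i,j}+r_{k+1}(j)<D_i\}.$$

An agent j belongs to $J_i$ exactly when some closed ball about it lies inside the view of i and contains k+1 other agents. Agent i can therefore determine $J_i$, and the k+1 nearest neighbors of its members, from its own view. The protocol is

$$\dot X_i=Uc_i=-\nabla_{X_i}\Big(\sum_{j\in J_i}f_j+\sum_{j\in J_i}\ \sum_{l\in S_j\cap J_i}g_{j,l}\Big). \tag{15}$$

The index sets are held fixed in the differentiation. The command is set to zero wherever the expression is undefined.

**Proposition-6:** Let $\Lambda\ge1$, $K\ge10N$ and $L\ge k(16\Lambda+1)^M$. Consider regular deployments for which $G_k$ is connected and

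$$\max_ir_k(i)\le\Lambda\min_ir_k(i). \tag{16}$$

For almost every such deployment, protocol (15) satisfies all the conclusions of propositions 2 and 3.

**Proof:** First exclude deployments with some $\cos\theta_{j,l}=0$. These satisfy one of countably many polynomial equations $s_j^{2k}=c\,s_l^{2k}$ with $c\ne1$. None of these is an identity. Indeed, placing $X_j$ at a unit vector and all other agents at the origin would force $c\ge k$. Doing the same with $X_l$ would force $c\le1/k$. The excluded set is therefore null.

Let $\Omega'$ be the open subset of $\Omega$ on which each $\theta_{j,l}$ lies between the same consecutive zeros of the cosine as it does initially. Put

$$W=V+\sum_j\sum_{l\in S_j}g_{j,l}.$$

It will be shown that (15) equals $-\nabla W$ almost everywhere on $\Omega'$. Fix a configuration in $\Omega'$ and write $\rho=\max_ir_k(i)<R$.

*The contrast is bounded.* Across an edge, $\ln(s_j/s_l)$ differs from its initial value by less than $\pi/K$. Adding along a path, it differs by less than $\pi/10$ for any two agents. Since $r_k(j)\le s_j\le k^{1/(2k)}r_k(j)$,

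$$\frac{r_k(j)}{r_k(l)}\le k^{1/k}e^{\pi/10}\Lambda\le e^{1/e+\pi/10}\Lambda<2\Lambda.$$

*The view is large.* Put $\sigma=\rho/(4\Lambda)$, so that every $r_k(j)>2\sigma$. No point lies in more than k of the open balls of radius $\sigma$ centered at the agents. Comparing volumes, the closed ball of radius $4\rho$ about $X_i$ contains at most $k(16\Lambda+1)^M$ agents, including i. Hence $D_i>4\rho$.

*Every relevant term is seen.* The set $S_j\cup\{j\}$ is not the whole group, so an edge of $G_k$ leaves it. This gives $r_{k+1}(j)\le2\rho$. Thus $J_i$ contains every agent within $2\rho$ of $X_i$. Away from ties, $f_j$ depends on $X_i$ only if $d_{i,j}\le r_{k+1}(j)\le2\rho$. The term $g_{j,l}$ depends on $X_i$ only if $i\in\{j,l\}\cup S_j\cup S_l$, and then both j and l are within $2\rho$ of i. Every term of W that depends on $X_i$ therefore appears in (15).

The functions $g_{j,l}$ are smooth, nonnegative, translation invariant and homogeneous of degree two on $\Omega'$. The $\theta_{j,l}$ are invariant under dilations. So W has properties (a)-(c) on $\Omega'$.

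For (d), take a convergent sequence in $\Omega'$ with W bounded, whose limit does not have all agents at one point. Since $V\le W$, the limit lies in $\Omega$, where every $s_j>0$. The bound on $g_{j,l}$ keeps each cosine away from zero, so the limit lies in $\Omega'$. The proofs of propositions 2 and 3 now apply to W. $\blacksquare$

# IV. Rendezvous for dynamical agents

In this section Uc is either (4) with the weights (3), or (15). The initial positions satisfy the assumptions of proposition-2 or proposition-6 respectively, outside the excluded null set in the latter case. The corresponding potential and its domain are denoted by W and $\Omega$. A solution is followed until all agents coincide, if this happens at a finite time.

## IV.1 The double integrator control protocol

The controller proposed in [1] is

$$\ddot X_i=Uc_i-b\dot X_i-K_dUn_i. \tag{17}$$

The anisotropic damping $Un_i$ consists of the part of $\dot X_i$ orthogonal to $Uc_i$ and, depending on its sign, the parallel part. Only two of its properties are needed:

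$$\dot X_i\cdot Un_i\ge0,\qquad|Un_i|\le|\dot X_i|. \tag{18}$$

**Proposition-7:** Let $b>0$ and $K_d\ge0$, with arbitrary initial velocities. Every solution of (17) stays in $\Omega$ until all agents coincide. Either they coincide at a finite time, or they converge exponentially to a common point with velocities tending to zero.

**Proof:** The conditions (18) are closed and are convex in $Un_i$. A Filippov solution therefore satisfies $\ddot H=-\xi-b\dot H-K_d\nu$, with $\xi\in\partial W$, $\nu\cdot\dot H\ge0$ and $|\nu|\le|\dot H|$. By (5), the energy $E=W+|\dot H|^2/2$ obeys $\dot E\le-b|\dot H|^2$.

Put $c=1+(b+K_d)^2/(2\mu)$. By (b) and (c),

$$\frac{d}{dt}(Y\cdot\dot H)\le|\dot H|^2-2W+(b+K_d)|Y||\dot H|\le c|\dot H|^2-W.$$

Also, $|Y\cdot\dot H|\le E/\sqrt\mu$. Take $\eta=\min\{\sqrt\mu/2,\ b/(c+\tfrac12)\}$. The function $E+\eta\,Y\cdot\dot H$ lies between $E/2$ and $3E/2$, and its derivative is at most $-\eta E$. Hence

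$$E(t)\le3E(0)e^{-2\eta t/3}. \tag{19}$$

If the maximal interval in $\Omega$ is finite, H has a limit at its end because the velocities are bounded. A limit in $\Omega$ would allow continuation, so by (d) all agents coincide there. If the interval is infinite, (19) and (c) give exponential decay of Y and $\dot H$. $\blacksquare$

## IV.2 Rendezvous for UGVs

Let $M=2$. A unicycle with heading vector $e_i$ obeys $\dot X_i=v_ie_i$ and $\dot e_i=\omega_ie_i^\perp$. The following conversion of guidance into control is standard [20,21]:

$$v_i=K_1\,Uc_i\cdot e_i,\qquad\omega_i=K_2\,Uc_i\cdot e_i^\perp. \tag{20}$$

It allows the vehicles to reverse and to turn in place.

**Proposition-8:** Let $K_1,K_2>0$, with arbitrary initial headings. Every solution under (20) stays in $\Omega$ until all agents coincide. Either they coincide at a finite time, or all mutual distances tend to zero.

**Proof:** The controls are linear in Uc. A Filippov solution therefore satisfies (20) with Uc replaced by some $-\xi\in-\partial W$. By (5), $\dot W=-|\dot H|^2/K_1$. As before, H has a limit at the end of any finite interval, and (d) allows continuation unless all agents coincide.

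Suppose the solution is global. Put $\kappa=K_1/K_2$ and $Z_i=X_i+\kappa e_i$. Then $\dot Z_i=-K_1\xi_i$, so the centroid Zc of these points is constant. The function $I=\frac12\sum_i|Z_i-Zc|^2$ satisfies

$$\dot I=-K_1Y\cdot\xi+\kappa\sum_iv_i\le-2K_1W+\kappa\sqrt N|\dot H|.$$

Integrate, using the monotonicity of W and the Cauchy-Schwarz inequality:

$$2K_1t\,W(t)\le I(0)+\kappa\sqrt{NK_1W(0)\,t}.$$

Thus $W\to0$, and (c) gives $Y\to0$. $\blacksquare$

# V. Results for Random Deployments

This section concerns single integrators. Deploy agents by a Poisson process of intensity one in a square of area n. "With high probability" means with probability tending to one as $n\to\infty$. Three published facts are used.

- There is a constant $c_*\in[0.3043,0.4125]$ such that $G_{\lfloor c\ln n\rfloor}$ is, with high probability, disconnected if $c<c_*$ and connected if $c>c_*$ [12-14].
- There is a constant $C_0$ such that, for $k\le\ln n$, all edges of $G_k$ are shorter than $C_0\sqrt{\ln n}$ with high probability [13, Lemma 1].
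- If $k>0.272\ln n$, then with high probability all agents within distance $\ln n$ of the boundary belong to one component [14, Theorem 1].

**Proposition-9:** There is an absolute constant $k_0$ with the following property. Let $k_0\le k\le\ln n$ and $R=C_0\sqrt{\ln n}$. With high probability:

(i) For every $\delta>0$, under the weights (12), the agents initially farther than $\ln n$ from the boundary have a diameter whose upper limit is at most $2N\delta$. These are all but $O(\sqrt n\ln n)$ of the agents.

(ii) If $k>0.272\ln n$, the same holds for the entire group.

(iii) If $k\ge c\ln n$ for a fixed $c>c_*$, the weights (3) give exact rendezvous of the entire group.

**Proof:** The deployment is regular with high probability. Part (iii) follows from proposition-2.

For the other parts, a standard percolation argument produces an enclosing walk. Tile the square with tiles of side $\tau$, where $k/200\le\tau^2\le k/100$. Call a tile *good* if it is occupied and the 7×7 block centered on it contains at most k agents. By the Chernoff bound, a tile is bad with probability at most

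$$e^{-k/200}+e^{-k/6}\le2e^{-k/200}.$$

An agent in a good tile has fewer than k others within distance $\sqrt5\,\tau$. It is therefore joined in $G_k$ to every agent in a tile sharing a side with its own.

Consider the ring of width $m=\lfloor(\ln n)/\tau\rfloor$ tiles along the boundary. For large n, $m\ge5\ln n/\sqrt k$. By planar duality, either a circuit of good tiles, consecutive ones sharing a side, goes around the ring, or a path of bad tiles, consecutive ones sharing at least a corner, crosses it.

A crossing contains a path of m distinct tiles. There are at most $n8^m$ such paths. In each, at least $m/49$ tiles have the same coordinates modulo 7, so their states are independent. If $k_0$ is large enough, the probability of a bad crossing is at most

$$n\,8^m(2e^{-k/200})^{m/49}\le n\,e^{-km/20000}\le n^{1-\sqrt k/4000}\to0.$$

Choose one agent in each tile of a good circuit. These agents form a closed walk of $G_k$ that lies in the ring and winds around its hole. Every agent farther than $\ln n$ from the boundary either belongs to the component of this walk or is enclosed by it. Proposition-5 gives (i), since the remaining strip has area at most $4\sqrt n\ln n$.

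If $k>0.272\ln n$, the agents in that strip belong to a single component, which contains the walk. Proposition-5 then gives (ii). $\blacksquare$

For example, take $k=\lceil0.28\ln n\rceil$. With high probability, the graph $G_{k+1}$ of all links initially available to the protocol is disconnected. Yet the whole group gathers to any prescribed accuracy when $\delta$ is small enough.

**Proposition-10:** Let N agents be independent and uniform in $[0,1]^M$. There is a constant $C=C(M)$ such that protocol (15), with

$$k=\lceil C\ln N\rceil,\qquad L=129^Mk,\qquad K=10N,\qquad R=\infty,$$

achieves exact rendezvous with probability tending to one as $N\to\infty$.

**Proof:** Let $\rho_0$ be the radius of a ball of volume $k/(N-1)$. Given $X_i$, the number of other agents within $\rho_0/2$ has mean at most $k/2$. For large N, the number within $4\rho_0$ has mean at least 2k, because an orthant of that ball lies in the cube. For large C, the Chernoff bound and a union bound give, with probability tending to one,

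$$\rho_0/2<r_k(i)\le4\rho_0\qquad\text{for all } i.$$

Thus (16) holds with $\Lambda=8$.

Divide the cube into equal cells of side between $\rho_0/(8\sqrt M)$ and $\rho_0/(4\sqrt M)$. For large C, each has expected population at least $2\ln N$, so all are occupied with probability tending to one. Agents in the same cell or in cells sharing a face are within $\rho_0/2$ of one another. Hence $G_k$ is connected, and proposition-6 applies. $\blacksquare$

# VI. Conclusions

The number of nearest neighbors sufficient for rendezvous can be fixed before operation. With two-way links and a regular deployment, it is enough to use one more than the number that connects the initial graph. The range need never exceed a prescribed bound above the longest initial edge. For approximate rendezvous of a Poisson deployment in a square, strictly fewer neighbors suffice than connectivity requires, and a constant number gathers all but a vanishing fraction of the group. Observation alone is enough when the group size and density contrast are bounded in advance.

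The guarantees concern point agents with exact, continuous measurements. Commands can be large near a tie, and delays and saturation are not covered. The constants $k_0$ and $129^M$ are large and have not been optimized. Two questions remain open: whether the (k+1)'th neighbor in proposition-2 can be dispensed with, and whether some memoryless protocol gathers an entire random deployment with a constant number of neighbors.

# References

[1] A. A. Masoud, "Nearest neighbor-based rendezvous for sparsely connected mobile agents," arXiv:1607.00644, 2016.

[2] H. Ando, Y. Oasa, I. Suzuki, M. Yamashita, "Distributed memoryless point convergence algorithm for mobile robots with limited visibility," IEEE Trans. Robotics and Automation 15, 1999.

[3] J. Cortés, S. Martínez, F. Bullo, "Robust rendezvous for mobile autonomous agents via proximity graphs in arbitrary dimensions," IEEE Trans. Automatic Control 51, 2006.

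[4] M. Ji, M. Egerstedt, "Distributed coordination control of multiagent systems while preserving connectedness," IEEE Trans. Robotics 23, 2007.

[5] M. Ballerini et al., "Interaction ruling animal collective behavior depends on topological rather than metric distance," Proc. Natl. Acad. Sci. USA 105, 2008.

[6] F. Ceragioli, P. Frasca, B. Piccoli, F. Rossi, "Generalized solutions to opinion dynamics models with discontinuities," arXiv:2105.13159, 2021.

[7] W. S. Rossi, P. Frasca, "Opinion dynamics with topological gossiping: asynchronous updates under limited attention," IEEE Control Systems Letters 4, 2020.

[8] F. Cucker, J.-G. Dong, "On flocks influenced by closest neighbors," Math. Models Methods Appl. Sci. 26, 2016.

[9] S. Martin, "Multi-agent flocking under topological interactions," Systems & Control Letters 69, 2014.

[10] C. Chen, G. Chen, L. Guo, "On the minimum number of neighbors needed for consensus of flocks," Control Theory and Technology 15, 2017.

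[11] F. Xue, P. R. Kumar, "The number of neighbors needed for connectivity of wireless networks," Wireless Networks 10, 2004.

[12] P. Balister, B. Bollobás, A. Sarkar, M. Walters, "Connectivity of random k-nearest-neighbour graphs," Adv. Appl. Probab. 37, 2005.

[13] P. Balister, B. Bollobás, A. Sarkar, M. Walters, "A critical constant for the k-nearest-neighbour model," Adv. Appl. Probab. 41, 2009; arXiv:0708.4007.

[14] M. Walters, "Small components in k-nearest neighbour graphs," arXiv:1101.2619, 2011.

[15] S. Agmon, L. Nirenberg, "Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space," Comm. Pure Appl. Math. 20, 1967.

[16] G. A. Di Luna, P. Flocchini, N. Santoro, G. Viglietta, "TuringMobile: a Turing machine of oblivious mobile robots with limited visibility and its applications," Proc. DISC, 2018.

[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

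[18] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[19] B. Paden, S. Sastry, "A calculus for computing Filippov's differential inclusion with application to the variable structure control of robot manipulators," IEEE Trans. Circuits and Systems 34, 1987.

[20] J. Lawton, R. Beard, B. Young, "A decentralized approach to formation maneuvers," IEEE Trans. Robotics and Automation 19, 2003.

[21] R. Zheng, Z. Lin, M. Cao, "Rendezvous of unicycles with continuous and time-invariant local feedback," Proc. IFAC World Congress, 2011.
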